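\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\clm}{clm}

\begin{document}

\title{A Geometric Characterization of Asymptotic Extremals in Mixed Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic weak maximum principle is a sequential optimality condition intended as a stopping test for control problems with mixed constraints. Its known reduction to the classical principle needs a bound on the multipliers that can fail as soon as the equality constraints restrict the state. We determine what the test certifies in that situation. We consider analytic dynamics and equality constraints, uniformly convergent iterates, and multipliers normalized at the endpoints. Under rank and Mangasarian--Fromovitz conditions that allow constraints of any index, a process is an asymptotic extremal if and only if it is stationary along the largest controlled invariant distribution compatible with the equality constraints. This distribution depends on how many derivatives of the controls converge. When it is zero, every feasible process passes the test for every cost, and this occurs even for linear constraints. With $n$ state variables, convergence of $n-1$ derivatives excludes all spurious extremals outside a singular set, whereas convergence of $n-2$ derivatives does not.
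\end{abstract}

\section{Introduction}

In nonlinear programming, every local minimizer satisfies the approximate KKT condition of Andreani et al.\ \cite{AHM}, and the cone continuity property \cite{AMRS} decides when that condition implies KKT. B\"orgens et al.\ \cite{BKMW} carried this theory to Banach spaces. In finite dimensions, linear independence of the constraint gradients is enough to make the approximate and exact conditions agree.

For optimal control, Moreira and de Oliveira \cite{MO24} introduced the Asymptotic Weak Maximum Principle (AWMP). We study it for the problem
\begin{equation}\tag{P}
\begin{array}{ll}
\text{minimize} & \ell(x(t_0),x(t_1))\\
\text{subject to} & \dot x(t)=f(t,x(t),u(t))\ \text{ a.e.\ in }[t_0,t_1],\\
& b(t,x(t),u(t))=0,\quad g(t,x(t),u(t))\le 0\ \text{ a.e.\ in }[t_0,t_1],\\
& (x(t_0),x(t_1))\in C,
\end{array}
\end{equation}
where $x$, $u$, $b$, $g$ take values in $\R^n$, $\R^m$, $\R^{m_b}$, $\R^{m_g}$. Control constraints, if any, are included in $g$.

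In \cite{MO26} the same authors define AWMP-regularity and use it to pass from the AWMP to the classical weak maximum principle; see \cite{MMO} for continuous-time programming. Their theorem also assumes integrable bounds, (H8) and (H9), on the approximating sequence. In \cite[Example 3.8]{MO26}, two linear mixed equalities combine into a state constraint, (H9) fails, and the minimizer is an asymptotic extremal but not an extremal. In that example the AWMP succeeds where the classical principle does not. This suggests a question: \emph{when the mixed equalities hide constraints on the state, which processes are asymptotic extremals?}

One might expect the processes that are stationary for all solutions of the linearized constraints. We show that this is wrong for nonlinear systems, even after the convergence requirements of the AWMP have been tightened. The principle sees exactly the variations tangent to a controlled invariant distribution $\Delta^s$, computed from $f$ and $b$ in at most $n$ steps (Theorem \ref{main}). The order $s$ records how the iterates converge. For $s=-1$ they need not satisfy the dynamics, as in \cite{MO26}; for $s=0$ they do; and for $s\ge1$ the controls converge with $s$ derivatives. Theorem \ref{exact} gives a dimension test for spurious extremals and shows that order $n-1$ excludes them. That order is sharp. Theorem \ref{nec} shows that, under our rank hypotheses, the tightened conditions remain necessary, without the weak continuity hypothesis (H7) of \cite{MO26}.

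Earlier work on nonregular mixed constraints has a different aim, namely exact multiplier rules. The Dubovitskii--Milyutin theory, presented by Dmitruk and Osmolovskii \cite{DO}, uses measures. Becerril and de Pinho \cite{BP} use finitely additive measures, whose degeneracy is studied by Becerril and Cortez \cite{BC}. Kunkel and Mehrmann \cite{KM} treat equalities of arbitrary index by index reduction. We know of no earlier description of the asymptotic extremals of a class of problems in which they differ from the extremals.

The geometric notions are borrowed from feedback design. Controlled invariant distributions are due to Hirschorn \cite{H} and Isidori et al.\ \cite{IKGM}; see \cite{NS} for nonaffine systems. Huijberts et al.\ \cite{HMA} let them depend on derivatives of the control, and our $\Delta^{-1}$ is a form of the robust controlled invariant of Basile and Marro \cite{BM}. Isidori and Moog \cite{IM} observed that the largest such distribution need not describe the zero dynamics. Campbell and Gear \cite{CG} studied a related sensitivity of the index to perturbations. What is new here is the identification of these distributions with the limits of approximate multipliers.

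Section \ref{prel} fixes the definitions. Section \ref{char} proves the characterization, Section \ref{crit} derives the criteria for exactness, and Section \ref{concl} concludes.

\section{Preliminaries}\label{prel}

Function spaces and integrals without limits refer to $[t_0,t_1]$, and $\rightharpoonup$ denotes weak convergence. We write $|A|$ and $\chi_A$ for the measure and the indicator of a set, and $g_j^-:=\max\{-g_j,0\}$. The symbols $\partial\ell$ and $\mathcal N_C$ denote the limiting subdifferential and normal cone \cite{RW}. The Moore--Penrose inverse $M^+$ depends smoothly on $M$ among matrices of fixed rank. The following hypotheses are always in force.
\begin{itemize}
\item[(A1)] The functions $f$ and $b$ are real analytic on $\R^{1+n+m}$.
\item[(A2)] The functions $g$ and $\nabla_{x,u}g$ are continuous, $\ell$ is locally Lipschitz, and $C$ is closed.
\end{itemize}

A \emph{process} is a pair $z=(x,u)$ with $u\in L^\infty$ that satisfies the differential equation in (P). A \emph{weak local minimizer} is optimal among the feasible processes near it in $L^\infty$. We fix a feasible process $\bar z=(\bar x,\bar u)$ and put $\bar e:=(\bar x(t_0),\bar x(t_1))$.

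Let $\mathcal H:=p\cdot f+q\cdot b+r\cdot g$. A pair $z$ and multipliers $(p,q,r)\in W^{1,1}\times L^1\times L^1$ with $r\le0$ have the \emph{residuals}
\[
(\varepsilon,\eta):=(-\dot p,0)-\nabla_{x,u}\mathcal H,\qquad \theta_j:=r_jg_j^-,
\]
evaluated along $z$. In \cite[Definitions 2.2 and 2.3]{MO26}, $\bar z$ is an asymptotic extremal if there are pairs $z^k\in W^{1,1}\times L^1$, multipliers, and numbers $\lambda_k\ge0$ such that:
\begin{itemize}
\item $x^k\to\bar x$ uniformly, $u^k\to\bar u$ in $L^1$, and $\lambda_k+\|p^k\|_\infty=1$;
\item $(\varepsilon^k,\eta^k+\zeta^k)\rightharpoonup0$ in $L^1$ and $\theta^k\to0$ a.e., where $\zeta^k(t)$ is normal at $u^k(t)$ to a ball of fixed radius about $\bar u(t)$;
\item the distance from $(p^k(t_0),-p^k(t_1))$ to $\lambda_k\partial\ell+\mathcal N_C$, taken at the endpoints of $x^k$, tends to zero.
\end{itemize}

This normalization can be met trivially when there are state constraints. If $b_1=x_1$, take $z^k=\bar z$, $\lambda_k=0$ and $q_1^k=-\dot p_1^k$, where $p_1^k$ is a tent of height one with shrinking interior support, and let the other multipliers vanish. Every feasible process is then accepted. We therefore normalize at the endpoints, and we grade the convergence of $z^k$.

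For an integer $s\ge0$, introduce the variables and the total derivative
\[
y:=(t,x,u^{(0)},\dots,u^{(s-1)}),\quad w:=u^{(s)},\quad
\D:=\partial_t+f\cdot\partial_x+\sum_{i<s}u^{(i+1)}\cdot\partial_{u^{(i)}},
\]
where $u^{(0)}=u$. An \emph{$s$-pair} is a process with $u\in W^{s,\infty}$. For $s=-1$, put $y:=t$, $w:=(x,u)$ and $\D:=\partial_t$, and call every $z\in L^\infty$ an $s$-pair. Let $Y$ and $Z$ be the Euclidean spaces of $y$ and $w$. Each $s$-pair has a \emph{jet} $(y(t),w(t))$, with $y$ Lipschitz and $w$ bounded, along which the time derivative of a smooth function of $y$ is given by $\D$. Whenever order $s$ is considered, $\bar z$ is assumed to be an $s$-pair, and convergence of $s$-pairs means convergence of their jets in $L^\infty$.

\begin{definition}\label{def}
The set $\A_s$ consists of all $\gamma=(\gamma_0,\gamma_1)\in\R^{2n}$ for which there are $s$-pairs $z^k\to\bar z$ and multipliers $(p^k,q^k,r^k)$ with
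\[
(\varepsilon^k,\eta^k)\rightharpoonup0\ \text{in }L^1,\qquad \|\theta^k\|_1\to0,\qquad (p^k(t_0),-p^k(t_1))\to\gamma .
\]
The process $\bar z$ is an \emph{asymptotic extremal of order $s$} if some $\gamma\in\A_s$ and $\lambda\ge0$ satisfy
\begin{equation}\label{trans}
\gamma\in\lambda\partial\ell(\bar e)+\mathcal N_C(\bar e),\qquad(\lambda,\gamma)\ne0 .
\end{equation}
\end{definition}

No bound on the multipliers is assumed. Clearly $\A_{s+1}\subset\A_s$.

\begin{remark}
An asymptotic extremal of any order is one in the sense of \cite{MO26}. For fixed $k$, approximate $x^k-\bar x$ a.e.\ by smooth functions that vanish at $t_0$ and $t_1$ and have no larger supremum. By dominated convergence, the residuals change arbitrarily little in $L^1$. Now divide by $\lambda+\|p^k\|_\infty$, which stays away from zero, and pass to a subsequence.

In the other direction, take a sequence as in \cite{MO26} with $u^k\to\bar u$ uniformly, so that $\zeta^k=0$ eventually. Suppose that all its errors, including $\theta^k$, still tend weakly to zero after division by $\lambda_k+|p^k(t_0)|+|p^k(t_1)|$. Since $\partial\ell$ is locally bounded and $\partial\ell$ and $\mathcal N_C$ have closed graphs, $\bar z$ is an asymptotic extremal of order $-1$. It has order $0$ if the $z^k$ are processes.
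\end{remark}

For a function $h(t,x,u)$, write $h'(\xi,v):=h_x\xi+h_uv$, with derivatives taken along the pair under consideration. The space of \emph{variations} along $z$ is
\[
\V(z):=\{(\xi,v)\in W^{1,\infty}\times L^\infty:\ \dot\xi=f'(\xi,v),\ b'(\xi,v)=0\ \text{a.e.}\}.
\]
We also put
\[
\Phi_z^{\gamma,r}(\xi,v):=\gamma_0\cdot\xi(t_0)+\gamma_1\cdot\xi(t_1)-\int r\cdot g'(\xi,v)\dif t .
\]
If $\dot\xi=f'(\xi,v)$ and $\gamma=(p(t_0),-p(t_1))$, then integrating $\frac{\dif}{\dif t}(p\cdot\xi)$ gives
\begin{equation}\label{green}
\Phi_z^{\gamma,r}(\xi,v)=\int\big(\varepsilon\cdot\xi+\eta\cdot v+q\cdot b'(\xi,v)\big)\dif t .
\end{equation}

\section{A Geometric Characterization of Asymptotic Extremals}\label{char}

Fix $s\ge-1$. To a smooth matrix $\Omega(y)$ with $n$ columns we associate two matrix functions of $(y,w)$,
\[
E_\Omega:=\begin{pmatrix}b_x\\ \D\Omega+\Omega f_x\end{pmatrix},\qquad
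F_\Omega:=\begin{pmatrix}b_u\\ \Omega f_u\end{pmatrix}.
\]
Along an $s$-pair, every solution of $\dot\xi=f'(\xi,v)$ satisfies
\begin{equation}\label{EF}
E_\Omega\xi+F_\Omega v=\Big(b'(\xi,v),\ \tfrac{\dif}{\dif t}(\Omega\xi)\Big)\quad\text{a.e.}
\end{equation}

\begin{definition}
Let $\Omega$ be smooth and of constant rank on an open set $O\subset Y$. The distribution $\ker\Omega$ is \emph{controlled invariant} for $(f,b)$ if $E_\Omega\ker\Omega\subset\im F_\Omega$ on a dense subset of $O\times Z$.
\end{definition}

If $\tilde\Omega$ is smooth and $\ker\Omega\subset\ker\tilde\Omega$ on $O$, then $\tilde\Omega=(\tilde\Omega\Omega^+)\Omega$. The product rule gives
\begin{equation}\label{mono}
\Omega\xi=0,\quad E_\Omega\xi+F_\Omega v=0\quad\Longrightarrow\quad E_{\tilde\Omega}\xi+F_{\tilde\Omega}v=0 .
\end{equation}
In particular, the definition depends only on $\ker\Omega$.

We use a version of the usual controlled invariance algorithm that involves no divisions. Let $\Omega_0$ be a zero row. Given $\Omega_j$, analytic on $Y$, let $E_j,F_j$ be the associated matrices and let $\rho_j$ be the maximal rank of $F_j$. List the minors of order $\rho_j+1$ of $[F_j\ \ E_j\xi]$ that involve the last column. They form a vector $G_j(y,w)\xi$, with $G_j$ analytic, and
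\begin{equation}\label{minor}
E_j\xi\in\im F_j\ \Longrightarrow\ G_j\xi=0 .
\end{equation}
The converse holds wherever $F_j$ has rank $\rho_j$.

Form $\Omega_{j+1}(y)$ by stacking $\Omega_j(y),G_j(y,w_1),\dots,G_j(y,w_n)$. Here $w_1,\dots,w_n\in Z$ are chosen to make the maximal rank $n_{j+1}$ of $\Omega_{j+1}$ as large as possible. Let $j_*$ be the first index with $n_{j_*+1}=n_{j_*}$, so that $j_*\le n_{j_*}\le n$. We abbreviate the subscript $j_*$ to $*$. The set $Y^*$ on which $\Omega_*$ has maximal rank is open, and its complement is null by analyticity. Define
\[
\Delta^s(y):=\ker\Omega_*(y)\quad(y\in Y^*),\qquad d_s:=\dim\Delta^s .
\]

\begin{lemma}\label{max}
The distribution $\Delta^s$ is controlled invariant, and it contains every controlled invariant distribution on their common domain.
\end{lemma}
\begin{proof}
For fixed $y$, the space $\ker\Omega_*(y)\cap\bigcap_w\ker G_*(y,w)$ is obtained with at most $n$ values of $w$. Its codimension is therefore at most $n_{j_*+1}=n_{j_*}$. Hence $G_*(y,w)\Delta^s(y)=0$ for $y\in Y^*$ and all $w$, and the converse of \eqref{minor} gives invariance.

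Let $\ker\Omega$ be controlled invariant on $O$ and contained in $\ker\Omega_j$, as it is for $j=0$. By \eqref{mono} and \eqref{minor}, $G_j(I-\Omega^+\Omega)$ vanishes on a dense subset of $O\times Z$, hence on all of it. Thus $\ker\Omega\subset\ker\Omega_{j+1}$.
\end{proof}

The next lemma is the key step. An arbitrarily small perturbation of $\bar z$ destroys all variations that leave $\Delta^s$, because a continuous $\xi$ cannot adapt to a sufficiently irregular $w$. We measure irregularity by the closure in measure of Dubovitskii and Milyutin \cite{DO}. Irregular signals serve a similar purpose in rough path theory \cite{FS}.

\begin{lemma}\label{rough}
There are $s$-pairs $z$ arbitrarily close to $\bar z$ such that $y(t)\in Y^*$ a.e.\ and every $(\xi,v)\in\V(z)$ satisfies $\xi(t)\in\Delta^s(y(t))$ a.e.
\end{lemma}
\begin{proof}
Take disjoint measurable sets $A_1,A_2,\dots$, each meeting every subinterval in positive measure. To obtain them, choose disjoint nowhere dense compact sets of positive measure successively, one for each index and each rational subinterval. Let $\{a_i\}$ be dense in the unit ball of $Z$. Given $\delta>0$, let $\tilde w$ be a measurable function with finitely many values $c_1,\dots,c_L$ and $\|\tilde w-\bar w\|_\infty\le\delta$. Put
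\[
w:=\tilde w+\delta\sum_ia_i\chi_{A_i}.
\]
Let $\clm w(\tau)$ be the closed set of all $c$ such that $(\tau,c)$ lies in the essential range of $t\mapsto(t,w(t))$. For every $\tau$ and $i$, some $c_l+\delta a_i$ belongs to $\clm w(\tau)$. So finitely many translates of $\clm w(\tau)$ cover a ball, and $\clm w(\tau)$ has nonempty interior for every $\tau$.

If $s=-1$, take $z=w$. If $s\ge0$, the input $w$ and an initial value of $(x,u^{(0)},\dots,u^{(s-1)})$ determine an $s$-pair. It is close to $\bar z$ when $\delta$ is small and the initial value is close to that of $\bar z$. For each $t$, the map from the initial value to the value at time $t$ is a diffeomorphism onto its image. Almost every $t$-section of $Y\setminus Y^*$ is null. By Fubini's theorem, almost every initial value gives $y(t)\in Y^*$ a.e. Fix such a value.

Let $(\xi,v)\in\V(z)$, and suppose that $\Omega_j(y(t))\xi(t)=0$ for all $t$, as is true for $j=0$. By \eqref{EF} and \eqref{minor}, $G_j(y(t),w(t))\xi(t)=0$ a.e. Since $y$ and $\xi$ are continuous,
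\[
G_j(y(\tau),c)\,\xi(\tau)=0\qquad\text{for all }\tau\text{ and all }c\in\clm w(\tau).
\]
The left side is analytic in $c$ and vanishes on an open set, so it vanishes for every $c\in Z$. Hence $\Omega_{j+1}\xi\equiv0$. By induction $\Omega_*\xi\equiv0$.
\end{proof}

A standard duality argument converts a lack of variations into approximate multipliers.

\begin{lemma}\label{dual}
Let $z$ be an $s$-pair, $\gamma\in\R^{2n}$, $r\in L^1$ with $r\le0$, and $\delta>0$. Suppose that
\[
|\Phi_z^{\gamma,r}(\xi,v)|\le\delta\max\{|\xi(t_0)|,\|v\|_\infty\}\qquad\text{on }\V(z).
\]
Then there are $p$ and $q$ with $\varepsilon=0$, $p(t_1)=-\gamma_1$ and $|\gamma_0-p(t_0)|+\|\eta\|_1<2\delta$.
\end{lemma}
\begin{proof}
For $q\in L^1$, the conditions $\varepsilon=0$ and $p(t_1)=-\gamma_1$ determine $p$. The points $R(q):=(\gamma_0-p(t_0),\eta)$ form an affine subspace of $\R^n\times L^1$. Given $(a,v)$ in the dual space $\R^n\times L^\infty$, solve $\dot\xi=f'(\xi,v)$ with $\xi(t_0)=a$. By \eqref{green},
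\[
\langle R(q),(a,v)\rangle=\Phi_z^{\gamma,r}(\xi,v)-\int q\cdot b'(\xi,v)\dif t .
\]
This is independent of $q$ exactly when $(\xi,v)\in\V(z)$. By the Hahn--Banach theorem, the distance from the origin to the affine subspace is at most $\delta$.
\end{proof}

The first consequence needs no rank hypothesis.

\begin{theorem}\label{void}
If $d_s=0$, then $\A_s=\R^{2n}$. Thus every feasible process that is an $s$-pair is an asymptotic extremal of order $s$ with $\lambda=1$, whatever $\ell$, $g$ and $C$ are.
\end{theorem}
\begin{proof}
Along the pairs of Lemma \ref{rough}, every variation has $\xi=0$. Apply Lemma \ref{dual} with $r=0$, any $\gamma$, and $\delta\to0$.
\end{proof}

For the general case, let $\Gamma\subset Y\times Z$ be the essential range of the jet of $\bar z$. It is compact. We use two more hypotheses.
\begin{itemize}
\item[(A3)] On an open set $O\supset\bar y([t_0,t_1])$ there is a smooth matrix $\Omega$ of constant rank with $\ker\Omega=\Delta^s$ on $O\cap Y^*$, and $F_\Omega$ has constant rank near $\Gamma$.
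\item[(A4)] At each point of $\Gamma$, some $v\in\ker F_\Omega$ satisfies $\nabla_ug_j\cdot v<0$ for all $j$ with $g_j=0$.
\end{itemize}
Hypothesis (A3) holds with $\Omega=\Omega_*$ if $\Gamma$ avoids the proper analytic set on which $\Omega_*$ or $F_*$ loses rank. It permits $b_u=0$. We now write $E,F$ for $E_\Omega,F_\Omega$ and set
\[
K:=-F^+E,\qquad Q:=I-F^+F,\qquad \Pi:=I-\Omega^+\Omega,
\]
\[
\Delta(t):=\ker\Omega(\bar y(t)),\qquad \V_\Delta(z):=\{(\xi,v)\in\V(z):\Omega(y(t))\xi(t)\equiv0\}.
\]

\begin{lemma}\label{param}
Assume (A3). For an $s$-pair $z$ near $\bar z$ and $(a,\omega)\in X:=\R^n\times L^\infty$, define $S_z(a,\omega):=(\xi,v)$ by
\[
\dot\xi=f'(\xi,v),\qquad v=K\xi+Q\omega,\qquad\xi(t_0)=\Pi(y(t_0))a .
\]
Then $S_z$ maps $X$ into $\V_\Delta(z)$, and $S_z(\xi(t_0),v)=(\xi,v)$ for all $(\xi,v)\in\V_\Delta(z)$. As $z\to\bar z$, we have $S_z\to S_{\bar z}$ in the norm of operators from $X$ to $L^\infty$.
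\end{lemma}
\begin{proof}
Near $\Gamma$, the matrix $(I-FF^+)E\Pi$ is continuous, and by Lemma \ref{max} it vanishes on a dense set. Hence
\begin{equation}\label{friend}
E+FK=\Lambda\Omega,\qquad\text{where }\Lambda:=(I-FF^+)E\Omega^+ .
\end{equation}
For $(\xi,v)=S_z(a,\omega)$, \eqref{EF} becomes $(b'(\xi,v),\frac{\dif}{\dif t}(\Omega\xi))=\Lambda\Omega\xi$. Since $\Omega\xi$ vanishes at $t_0$, it vanishes identically, and so does $b'(\xi,v)$. Conversely, $(\xi,v)\in\V_\Delta(z)$ gives $E\xi+Fv=0$, whence $v=F^+Fv+Qv=K\xi+Qv$. The last assertion follows from Gronwall's inequality, because all coefficients converge in $L^\infty$.
\end{proof}

\begin{lemma}\label{test}
Assume (A3) and (A4). There are $\kappa,c>0$ such that, for every $s$-pair $z$ near $\bar z$ and every measurable $A\subset[t_0,t_1]$, some $(\xi,v)\in\V_\Delta(z)$ satisfies $|\xi|\le c|A|$, $|v|\le c(\chi_A+|A|)$ and, for all $j$,
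\[
g_j'(\xi,v)\le-\chi_A\quad\text{a.e.\ on }T_j:=\{t:g_j(t,\bar z(t))\ge-\kappa\}.
\]
\end{lemma}
\begin{proof}
By (A4) and compactness, there are $\kappa>0$, finitely many open sets $N_i$ covering $\Gamma$, and vectors $v_i$ with the following property. For each $i$ and $j$, either $g_j<-\kappa$ on $N_i$ or $\nabla_ug_j\cdot Qv_i\le-1$ on $N_i$. Using a Lebesgue number of the cover, choose $i(t)$ measurably so that $N_{i(t)}$ contains a ball of fixed radius about the jet of $\bar z$. Put
\[
\alpha(t):=\chi_A(t)+L|A|e^{L(t-t_0)},\qquad(\xi,v):=S_z(0,\alpha v_{i(\cdot)}).
\]
There are $c_1,c_2>0$, independent of $z$, $A$ and $L>0$, such that
\[
|\xi(t)|\le c_1\int_{t_0}^t\alpha\le c_1|A|e^{L(t-t_0)},\qquad g_j'(\xi,v)\le c_2|\xi|-\alpha\ \text{ on }T_j .
\]
Take $L=c_1c_2$.
\end{proof}

Call $r\in L^1$ \emph{complementary} if $r\le0$ and $r\cdot g(t,\bar z)=0$ a.e. Put $\bar\Omega(t):=\Omega(\bar y(t))$ and
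\[
h(t,x,u):=\dot{\bar\Omega}(t)x+\bar\Omega(t)f(t,x,u).
\]
Along $\bar z$, the Jacobians of $(b,h)$ in $x$ and $u$ are $E$ and $F$.

\begin{theorem}\label{main}
Assume (A3) and (A4). For $\gamma\in\R^{2n}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\gamma\in\A_s$.
\item There is a sequence as in Definition \ref{def} with $\varepsilon^k=0$ and $\|\eta^k\|_1\to0$.
\item For some complementary $r$, the functional $\Phi_{\bar z}^{\gamma,r}$ vanishes on $\V_\Delta(\bar z)$.
\item There are $p\in W^{1,1}$, $q,\mu\in L^1$ and a complementary $r$ such that
\begin{gather*}
(-\dot p,0)=\nabla_{x,u}(\mathcal H+\mu\cdot h)\quad\text{a.e.\ along }\bar z,\\
(p(t_0),-p(t_1))\in\gamma+\Delta(t_0)^\perp\times\Delta(t_1)^\perp .
\end{gather*}
\end{enumerate}
Hence $\bar z$ is an asymptotic extremal of order $s$ if and only if (d) holds for some $(\lambda,\gamma)$ satisfying \eqref{trans}.
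\end{theorem}
\begin{proof}
(a)$\Rightarrow$(c). Put $\gamma^k:=(p^k(t_0),-p^k(t_1))$. By \eqref{green},
\begin{equation}\label{greenk}
\Phi_{z^k}^{\gamma^k,r^k}(\xi,v)=\int(\varepsilon^k\cdot\xi+\eta^k\cdot v)\dif t\qquad\text{on }\V(z^k).
\end{equation}
For large $k$ we have $g_j^-(t,z^k)\ge\kappa/2$ outside $T_j$. The integral of $|r_j^k|$ outside $T_j$ is therefore at most $2\|\theta^k\|_1/\kappa$. Insert the variation of Lemma \ref{test} in \eqref{greenk}. Since $r^k\le0$ and the quantities $|\gamma^k|$, $\|\varepsilon^k\|_1$, $\|\eta^k\|_1$ are bounded, we obtain
\[
\int_A|r^k|\dif t\le c_3\Big(|A|+\int_A|\eta^k|\dif t+\|\theta^k\|_1\Big),
\]
with $c_3$ independent of $A$ and $k$. By the Dunford--Pettis theorem $\{\eta^k\}$ is uniformly integrable. Hence so is $\{r^k\}$, and $r^k\rightharpoonup r$ along a subsequence. The limit is complementary, since $r\le0$ and $\int r_jg_j^-(t,\bar z)\dif t=\lim\int\theta_j^k\dif t=0$.

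For $\phi\in X$, the variations $S_{z^k}\phi$ converge to $S_{\bar z}\phi$ in $L^\infty$. Passing to the limit in \eqref{greenk} gives $\Phi_{\bar z}^{\gamma,r}(S_{\bar z}\phi)=0$, which is (c).

(c)$\Rightarrow$(b). Take $z^k\to\bar z$ from Lemma \ref{rough}. Every variation along $z^k$ has $\Omega\xi=0$ a.e., hence everywhere. Thus $\V(z^k)=\V_\Delta(z^k)$. By Lemma \ref{param}, the functionals $\Phi_{z^k}^{\gamma,r}\circ S_{z^k}$ converge in norm to $\Phi_{\bar z}^{\gamma,r}\circ S_{\bar z}=0$. Each $(\xi,v)\in\V(z^k)$ equals $S_{z^k}(\xi(t_0),v)$, so Lemma \ref{dual} applies with $\delta_k\to0$ and provides $p^k,q^k$. With $r^k:=r$, we have $\theta_j^k=r_jg_j^-(t,z^k)\to0$ in $L^1$.

(b)$\Rightarrow$(a) is immediate.

(c)$\Rightarrow$(d). Solve the linear equation
\[
-\dot p=f_x^\top p+g_x^\top r+K^\top\psi,\qquad\psi:=f_u^\top p+g_u^\top r,\qquad p(t_1)=-\gamma_1 .
\]
For $(\xi,v)=S_{\bar z}(a,\omega)$ we have $\frac{\dif}{\dif t}(p\cdot\xi)=\psi\cdot Q\omega-r\cdot g'(\xi,v)$. So (c) reads
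\[
(\gamma_0-p(t_0))\cdot\Pi a-\int\psi\cdot Q\omega\dif t=0\qquad\text{for all }(a,\omega)\in X .
\]
Hence $p(t_0)-\gamma_0\in\Delta(t_0)^\perp$ and $Q\psi=0$. Put $(q,\mu):=-(F^+)^\top\psi$. Then $F^\top(q,\mu)=-\psi$ and $E^\top(q,\mu)=K^\top\psi$, which gives (d).

(d)$\Rightarrow$(c). Apply \eqref{green} with $(b,h)$ in place of $b$. On $\V_\Delta(\bar z)$ we have $h'(\xi,v)=\frac{\dif}{\dif t}(\bar\Omega\xi)=0$ and $\xi(t_i)\in\Delta(t_i)$.
\end{proof}

Condition (d) is the weak maximum principle for (P) with the extra state constraint $x(t)-\bar x(t)\in\Delta(t)$, adjoined through its time derivative. If $b_u$ and $\nabla_{x,u}b$ have the same maximal rank, then $\Delta^s=\R^n$ and (d) is the classical adjoint system. In general the extra constraint need not follow from the given ones, as a nonlinear relative of \cite[Example 3.8]{MO26} shows.

\begin{example}\label{two}
On $[0,1]$, with free endpoints, minimize $x_2(1)^2$ subject to
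\[
\dot x_1=u_2,\qquad\dot x_2=0,\qquad b=(u_1,\ x_1+x_2u_1)=0 .
\]
The gradients of $b_1$ and $b_2$ are linearly independent everywhere, and $b_u$ has constant rank. The feasible processes are $x=(0,c)$, $u=0$. Only $c=0$ is stationary on this line, yet every $c$ gives an asymptotic extremal of order $0$ with $\lambda=1$. Indeed, take $x^k=(0,c)$, $u_2^k=0$ and
\[
u_1^k=\frac{\cos(2\pi k^2t)}k,\qquad q^k=4ck\cos(2\pi k^2t)\,(-c,1),\qquad p^k(t)=-\int_0^tq_2^k\,(1,u_1^k).
\]
Then $p^k(0)=0$, $-p^k(1)=(0,2c)$, $\varepsilon^k=0$, and $\eta^k=(0,-p_1^k)\to0$ uniformly.

The defect is not particular to the AWMP. Replace $b=0$ by $b=(\beta(t),c\beta(t))$, where $\beta$ is a small step function with an interior jump. Then $x_1=(c-x_2)\beta$, and continuity of $x_1$ forces $x_2=c$. The perturbed problem thus has the single feasible process $x=(0,c)$, $u=(\beta,0)$, which is its global minimizer. No necessary condition that is preserved as $\|\beta\|_\infty\to0$ can reject any value of $c$.
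\end{example}

\section{Exactness Criteria}\label{crit}

Call $\bar z$ \emph{linearly stationary} if $\Phi_{\bar z}^{\gamma,r}$ vanishes on all of $\V(\bar z)$ for some complementary $r$ and some $(\lambda,\gamma)$ satisfying \eqref{trans}. This is the multiplier rule with the equality constraints left unadjoined. Unlike the classical principle, it holds in \cite[Example 3.8]{MO26}. An asymptotic extremal that is not linearly stationary is called \emph{spurious}.

\begin{lemma}\label{chain}
On their common domains,
\[
\Delta^{-1}\subset\Delta^0\subset\dots\subset\Delta^{n-1}=\Delta^n=\cdots.
\]
Moreover, if $j<s$, then $G_j$ does not depend on $w$, so $\Omega_{j+1}$ consists of $\Omega_j$ and copies of $G_j$.
\end{lemma}
\begin{proof}
A controlled invariant distribution of order $s$ is also one of order $s+1$, because $E_\Omega$ and $F_\Omega$ are unchanged. Lemma \ref{max} gives the inclusions. By induction on $j\le s$, the matrix $\Omega_j$ involves only $t,x,u^{(0)},\dots,u^{(j-1)}$, and $G_j$ involves at most $u^{(j)}$ in addition. This proves the last assertion.

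Let $s\ge n-1$ and $d_s>0$. Then $j_*\le n-1$, so $\Omega_*$ involves no $u^{(i)}$ with $i\ge n-1$. Hence $\Delta^s$ is controlled invariant of order $n-1$, and $\Delta^s\subset\Delta^{n-1}$. If $d_s=0$, this inclusion is trivial.
\end{proof}

We say that $\bar z$ is \emph{nonsingular at order $s$} if $\Omega_*$, $F_*$ and the stacked matrices $(\Omega_j;G_j)$, $j<j_*$, have their maximal ranks at every point of $\Gamma$. This excludes a proper analytic set of jets and implies (A3).

\begin{theorem}\label{exact}
\begin{enumerate}[label=(\roman*)]
\item Let $\bar z$ be nonsingular at an order $s\ge n-1$, and assume (A4). Then $\bar z$ is an asymptotic extremal of order $s$ if and only if it is linearly stationary.
\item Let $m_g=0$ and $C=\R^{2n}$. Suppose that $\bar z$ is nonsingular at order $n-1$ and satisfies (A3) at an order $s<n-1$. Then $\bar z$ is a spurious extremal of order $s$ for some smooth cost if and only if $d_s<d_{n-1}$.
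\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Theorem \ref{main}, it suffices to show $\V(\bar z)=\V_\Delta(\bar z)$. Let $(\xi,v)\in\V(\bar z)$. Induction with \eqref{EF}, \eqref{minor} and Lemma \ref{chain} gives $\Omega_j\xi=0$ and $G_j\xi=0$ a.e.\ along $\bar z$, for all $j\le s$. This settles the case $j_*\le s$.

Otherwise $j_*=n=s+1$, and $n_j=j$ for $j\le n$. At a point where $\Omega_{n-1}$ and $\Omega_n$ both have maximal rank, some $G_{n-1}(y,w_i)$ is nonzero on the line $\ker\Omega_{n-1}(y)$. The maximal rank of $(\Omega_{n-1};G_{n-1})$ is therefore $n$, and nonsingularity gives $\xi=0$.

(ii) Let $\Delta(t)$ and $\hat\Delta(t)$ be the spaces of orders $s$ and $n-1$ along $\bar z$. By Lemma \ref{chain} and continuity, $\Delta(t)\subset\hat\Delta(t)$. If the dimensions agree, then $\V_\Delta(\bar z)=\V(\bar z)$ by the proof of (i), and Theorem \ref{main} excludes spurious extremals.

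If they differ, take $0\ne a\in\hat\Delta(t_0)\cap\Delta(t_0)^\perp$ and $\ell:=a\cdot x(t_0)$. Condition (c) holds at order $s$ for $\gamma=(a,0)$. However, Lemma \ref{param} at order $n-1$ gives a variation with $\xi(t_0)=a$, so $\bar z$ is not linearly stationary.
\end{proof}

In the following examples, the relations satisfied by $\xi\in\Delta^s$ are found by differentiating $b'(\xi,v)=0$ as in \eqref{mono}. A relation that involves $w$ but not $v$ must hold for every $w$.

\begin{example}[The order $n-1$ is sharp]
For $n\ge2$, extend Example \ref{two} to
\[
\dot x_i=x_{i+1}\ \ (i\le n-2),\qquad\dot x_{n-1}=u_2,\qquad\dot x_n=0,\qquad b=(u_1,\ x_1+x_nu_1),
\]
with cost $x_n(1)^2$. The feasible processes are $x=(0,\dots,0,c)$, $u=0$. We find $v_1=0$ and, successively,
\[
\xi_i+u_1^{(i-1)}\xi_n=0,\qquad i=1,\dots,\min\{s+1,n-1\}.
\]
If $s=n-2$, the last relation involves $w$. It forces $\xi_n=0$, and then $\xi=0$. By Theorem \ref{void}, every $c$ gives an asymptotic extremal of order $n-2$.

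If $s=n-1$, the relations define a line, which is kept invariant by $v_2=-u_1^{(n-1)}\xi_n$. All ranks in the algorithm are constant. By Theorem \ref{exact}(i), only the minimizer $c=0$ is an asymptotic extremal of order $n-1$.
\end{example}

\begin{example}[Linear constraints]
A vehicle at $(x_1,x_2,x_3)$ moves within a plane whose slopes $x_4,x_5$ it can steer, and must follow a line at unit speed:
\[
\dot x=(u_1,\ u_2,\ x_4u_1+x_5u_2,\ u_3,\ u_4),\qquad b=(x_1-t,\ x_2,\ x_3).
\]
Feasibility forces $x_4=0$ and leaves the bank $x_5(\cdot)$ free. The relations are $\xi_1=\xi_2=\xi_3=0$ and $u_1\xi_4+u_2\xi_5=0$, so $d_0=0$ and $d_1=1$. Every feasible process is therefore an asymptotic extremal of order $0$, for every cost. At order $1$, (A3) holds because $\bar u_1=1$, and every variation satisfies these relations. So no extremal of order $1$ is spurious.
\end{example}

\begin{example}[The role of the dynamics]
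Consider a mass on a sphere, with $x=(x_1,x_2)\in\R^3\times\R^3$, $\dot x=(x_2,u)$ and $b=|x_1|^2-1$. At order $-1$, the relation $x_1\cdot\xi_1=0$ must hold for every $x_1$. Thus $\xi_1=0$, then $\xi_2=0$, and every feasible process is accepted. At order $0$, the relations are $x_1\cdot\xi_1=0$ and $x_2\cdot\xi_1+x_1\cdot\xi_2=0$. Every variation satisfies them and (A3) holds. Here it is enough to require that the iterates obey the dynamics.
\end{example}

Finally, we check that tightening the AWMP does not discard minimizers. The second case below uses the derivative arrays $B_i:=(b,\D b,\dots,\D^ib)$, as is customary in index reduction \cite{CG,KM}.

\begin{theorem}\label{nec}
Let $\bar z$ be a weak local minimizer that satisfies (A3) and (A4) at order $s$. Suppose that one of the following holds:
\begin{enumerate}[label=(\roman*)]
\item $s\le0$;
\item $s=n$, $\bar u\in C^{n+1}$, $\bar z$ is nonsingular at order $n$, and $\dif B_{n-1}$ and $\dif B_n$ have their maximal ranks on $\Gamma$.
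\end{enumerate}
Then $\bar z$ is an asymptotic extremal of order $s$, and hence of every lower order.
\end{theorem}
\begin{proof}
\emph{Step 1.} We construct a $C^1$ map $\Psi$ from a neighborhood of $0\in X$ into $L^\infty$ whose values are processes with $b=0$, such that $\Psi(0)=\bar z$ and $\Psi'(0)=S_{\bar z}$.

In case (i), use $(x(t_0),u)\in X$ as coordinates for the processes near $\bar z$. The matrices $K,Q,\Pi$ are smooth functions of $(t,x,u)$. Hence $z\mapsto S_z\phi$ is a smooth vector field on this Banach space, depending linearly on $\phi\in X$. For small $\phi$, let $\Psi(\phi)$ be the point at time one on its integral curve from $\bar z$. The point at time $\sigma$ is $\Psi(\sigma\phi)$, so $\Psi'(0)=S_{\bar z}$. Along the curve, $b$ has derivative $b'(S_z\phi)=0$.

In case (ii), Theorem \ref{void} lets us assume $d_n>0$, so that $j_*\le n-1$. Take $\Omega=\Omega_*$ and put
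\[
\mathcal D:=\{(\xi,v)\in\R^{n+m}:\Omega\xi=0,\ E\xi+Fv=0\}.
\]
By \eqref{friend}, near $\Gamma$ this space has constant dimension and projects onto $\Delta^n$. We claim that it is the $(x,u)$-projection of $\ker\dif B_i\cap\ker\dif t$, for $i=n-1$ and $i=n$.

Represent a jet at time $\tau$ by a smooth local process, and a tangent vector with $\dif t=0$ by a smooth solution of $\dot\xi=f'(\xi,v)$. The vector lies in $\ker\dif B_i$ exactly when $b'(\xi,v)=O(|t-\tau|^{i+1})$. The feedback of Lemma \ref{param} extends each element of $\mathcal D$ to a smooth local variation, which proves one inclusion. For the other, let $b'(\xi,v)=O(|t-\tau|^n)$, and suppose that $\Omega_j\xi=O(|t-\tau|^{n+1-j})$, as holds for $j=0$. Then $E_j\xi+F_jv=O(|t-\tau|^{n-j})$ by \eqref{EF}. Adding $F_jv$ to the last column does not change the minors $G_j\xi$, so Lemma \ref{chain} gives $\Omega_{j+1}\xi=O(|t-\tau|^{n-j})$. At $j=j_*$ these estimates give $(\xi,v)(\tau)\in\mathcal D$, proving the claim.

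Near $\Gamma$, the sets $J_i:=\{B_i=0\}$ are manifolds with tangent spaces $\ker\dif B_i$. They contain the $C^1$ curve $\Gamma$, so $\dif t\neq0$ on them. By the claim and the constant rank theorem, $J_n$ projects locally onto manifolds $N$ in $(t,x,u)$-space and $M$ in $(t,x)$-space, and $N\to M$ is a submersion. At a point of $J_n$, the vector $\D$ is tangent to $J_{n-1}$. The $(t,x)$-projections of $TJ_n\subset TJ_{n-1}$ have equal dimension, so they coincide. Hence $(1,f)$ is tangent to $M$ for every point of $N$.

In coordinates $(t,\hat x)$ on $M$ and $(t,\hat x,\hat u)$ on $N$, the dynamics is therefore an unconstrained smooth system $\dot{\hat x}=\hat f(t,\hat x,\hat u)$, all of whose solutions have $b=0$. The variation $S_{\bar z}\phi$ takes values in $\mathcal D$, so it corresponds to a solution $(\hat\xi,\hat v)$ of the linearized system. Divide $[t_0,t_1]$ into finitely many intervals covered by such coordinates. Consecutive manifolds $M$ agree near each junction, since both are local images of $J_n$. Define $\Psi(\phi)$ by adding $\hat\xi(t_0)$ to the initial state and $\hat v$ to the control, and integrating over the successive intervals. This map has the required properties.

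\emph{Step 2.} Write $\bar g:=g(\cdot,\bar z)$, and let $e_\phi:=(\xi(t_0),\xi(t_1))$ for $(\xi,v)=S_{\bar z}\phi$. Let $X_-$ be the convex set of all $\phi$ for which every component of $\bar g+g'(S_{\bar z}\phi)$ has negative essential supremum. It is nonempty: use a small multiple of the variation in Lemma \ref{test} with $A=[t_0,t_1]$.

For $\phi_1,\dots,\phi_l\in X_-$ and small $\alpha\in\R_+^l$, the value of $g$ along $\Psi(\sum\alpha_i\phi_i)$ is
\[
\Big(1-\sum\alpha_i\Big)\bar g+\sum\alpha_i\big(\bar g+g'(S_{\bar z}\phi_i)\big)+o(|\alpha|)\le0 .
\]
Let $e(\alpha)$ be the endpoints of this process. Then $\alpha=0$ locally minimizes $\ell(e(\alpha))$ subject to $e(\alpha)\in C$ and $\alpha\ge0$. The finite-dimensional Fritz John rule \cite[Chapter 10]{RW} gives $\lambda\ge0$, $\sigma\in\partial\ell(\bar e)$ and $\pi\in\mathcal N_C(\bar e)$ with $\lambda+|\pi|=1$ and $(\lambda\sigma+\pi)\cdot e_{\phi_i}\ge0$ for all $i$. These triples form a compact set. By the finite intersection property, a single $\gamma=\lambda\sigma+\pi$ satisfies \eqref{trans} and $\gamma\cdot e_\phi\ge0$ on $X_-$.

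\emph{Step 3.} Since $X_-\ne\varnothing$, convex separation gives a nonnegative $\nu\in(L^\infty)^*$ with
\[
\gamma\cdot e_\phi+\langle\nu,\bar g+g'(S_{\bar z}\phi)\rangle\ge0\qquad\text{for all }\phi\in X .
\]
Thus $\langle\nu,\bar g\rangle=0$ and $\gamma\cdot e_\phi+\langle\nu,g'(S_{\bar z}\phi)\rangle=0$ on $X$. By the first identity, the finitely additive measure $\nu_j$ vanishes outside $T_j$. By the second and Lemma \ref{test}, $\sum_j\nu_j(A)\le2c|\gamma||A|$ for every measurable $A$. Hence $\nu=-r\dif t$ with $r$ bounded and complementary. This is condition (c) of Theorem \ref{main}.
\end{proof}

\section{Conclusions}\label{concl}

For analytic equality constraints of any index, and under (A3) and (A4), the asymptotic weak maximum principle of order $s$ is equivalent to stationarity along $\Delta^s$. Whether the adjoint residuals converge weakly or strongly makes no difference. What matters is how the iterates converge. The dimensions $d_{-1}\le d_0\le\dots\le d_{n-1}$ can be computed from the data before any iteration is run. Away from singular jets, they show how many derivatives of the controls must converge for small residuals to certify stationarity.

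Only Theorem \ref{void} covers processes at which (A3) fails. Describing the asymptotic extremals there remains open, as does the case of nonsmooth dynamics.

\end{document}
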